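# Maximum Likelihood Learning in Fast-Mixing Parameter Sets via a Square-Root Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Domke (2015) showed that projected gradient descent with MCMC gradient estimates is a fully polynomial randomized approximation scheme for maximum likelihood, provided the sufficient statistics are bounded and the parameters are confined to a set on which the chain mixes quickly. This paper gives a short, self-contained proof. The general guarantee follows from two observations: the square root of a natural potential grows by at most a multiple of the gradient error, and the inequality $e^z\le 1+2z$ on $[0,1]$ controls the sum of these errors. They replace the Efron–Stein inequality, Bernstein's inequality and an imported theorem on inexact proximal methods. The constants are unchanged, and a hypothesis on the number of samples disappears. The guarantee for ridge regularization is also proved from first principles, without a union bound and with a scaling error in its statement corrected.

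## 1 Introduction

Fitting an undirected graphical model by maximum likelihood requires expectations under the model, and these are generally hard to compute, even for Ising models [10]. Domke [5] showed that the problem becomes tractable on any convex set of parameters where a Markov chain mixes quickly and projection is possible. Up to logarithmic factors, $1/\epsilon^3$ transitions of the chain give accuracy $\epsilon$ in log-likelihood. With a ridge penalty, $1/\epsilon^2$ transitions give accuracy $\epsilon$ in the parameters.

The proof in [5] has several layers. Smoothness of the likelihood is derived through total variation estimates. The mean and variance of the norm of each sampling error are bounded, the latter by the Efron–Stein inequality, and are combined by Bernstein's inequality. The outcome is passed to a convergence theorem of Schmidt et al. [12], whose own proof solves a nonlinear recursion for the distances to the optimum.

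Related analyses use comparable machinery. Honorio [9] had earlier applied the mean, variance and Bernstein argument to sparse Ising models. Geng et al. [7] combine the theorem of Schmidt et al. with concentration bounds based on sample variances. Atchadé et al. [1] treat more general samplers and obtain a better dependence on accuracy, in the form of moment bounds on bounded parameter sets with unspecified constants. None of these gives a shorter proof of the explicit guarantees in [5].

This paper proves those guarantees using only Taylor's theorem, the basic properties of Euclidean projection, and the inequalities of Cauchy–Schwarz, Jensen and Markov. The individual devices are classical and are credited where they appear. The contribution is to show that they suffice, with no loss in the conclusion. All proofs are given in full in the main text.

## 2 Setup

The notation follows [5], except that $R$ stands for $R_2$. Vector norms are Euclidean.

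- $t(x)$: sufficient statistics, with $\|t(x)\|\le R$ for all $x$, where $R>0$
- $\bar t$: average of $t$ over the training data
- $\lambda\ge0$: regularization constant
- $L=4R^2+\lambda$: inverse step size
- $\Theta$: closed convex set of allowed parameters
- $\mathbb M_\theta$: Markov chain operator for parameters $\theta$
- $K,M,v$: numbers of iterations, samples per iteration, and transitions per sample
- $\delta\in(0,1)$: failure probability

The model has density $p_\theta(x)=\exp(\theta\cdot t(x)-A(\theta))$ with respect to a finite base measure. The objective and its gradient are

$$
f(\theta)=A(\theta)-\theta\cdot\bar t+\frac\lambda2\|\theta\|^2,
\qquad
f'(\theta)=\mathbb E_{p_\theta}[t]-\bar t+\lambda\theta .
$$

Let $\theta^*$ be a minimizer of $f$ over $\Theta$. The set $\Theta$ need not be bounded.

> **Algorithm 1** (from [5]). Start at $\theta_0\in\Theta$ and fix any distribution $r$. For $k=1,\dots,K$:
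>
> - Draw $x_1,\dots,x_M$ independently from $q_k=\mathbb M_{\theta_{k-1}}^v r$.
> - Set $g_k=\frac1M\sum_{i=1}^M t(x_i)-\bar t+\lambda\theta_{k-1}$.
> - Set $\theta_k=\Pi_\Theta[\theta_{k-1}-g_k/L]$, where $\Pi_\Theta$ is Euclidean projection.

In [5] the starting point is $0$, which must lie in $\Theta$ for the mixing assumption to cover the first iteration.

Write $\mathbb E_k$ for expectation conditional on the first $k-1$ iterations. The gradient error, and the part of it due to sampling, are

$$
e_k=g_k-f'(\theta_{k-1}),\qquad d_k=\frac1M\sum_{i=1}^M t(x_i)-\mathbb E_{q_k}[t].
$$

## 3 Background

### 3.1 Fast Mixing and Gradient Errors

The fast-mixing assumption is that there are constants $C>0$ and $\alpha\in(0,1)$ with

$$
\|\mathbb M_\theta^v q-p_\theta\|_{TV}\le C\alpha^v
$$

for every $\theta\in\Theta$, every starting distribution $q$ and every $v$. Here $\|q-p\|_{TV}=\frac12\int|dq-dp|$. Three estimates follow:

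$$
\|e_k\|\le\|d_k\|+2RC\alpha^v,\qquad \|d_k\|\le2R,\qquad \mathbb E_k\|d_k\|\le\frac R{\sqrt M}. \tag{1}
$$

For the first, $e_k-d_k=\int t\,(dq_k-dp_{\theta_{k-1}})$ has norm at most $2R\|q_k-p_{\theta_{k-1}}\|_{TV}$. The second is the triangle inequality. For the third, the samples within an iteration are conditionally independent, so

$$
(\mathbb E_k\|d_k\|)^2\le\mathbb E_k\|d_k\|^2=\frac{\mathbb E_{q_k}\|t\|^2-\|\mathbb E_{q_k}t\|^2}{M}\le\frac{R^2}M .
$$

### 3.2 Projection

A point $y\in\Theta$ equals $\Pi_\Theta[z]$ exactly when

$$
(z-y)\cdot(w-y)\le0\quad\text{for all }w\in\Theta. \tag{2}
$$

Two standard consequences are that $\Pi_\Theta$ is $1$-Lipschitz and that $\theta^*=\Pi_\Theta[\theta^*-f'(\theta^*)/L]$.

### 3.3 Markov's Inequality

Suppose $Y_k$ is determined by the first $k$ iterations and $\mathbb E_k\exp(Y_k)\le\exp(c_k)$ for constants $c_k$. Conditioning successively from $k=K$ down to $1$ gives $\mathbb E\exp(\sum_kY_k)\le\exp(\sum_kc_k)$. By Markov's inequality, with probability at least $1-\delta$,

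$$
\sum_{k=1}^KY_k\le\sum_{k=1}^Kc_k+\log\frac1\delta. \tag{3}
$$

## 4 Main Results

### 4.1 Lipschitz Gradient

The Hessian of a log-partition function is a covariance matrix [13]. This fact is used in [5] for convexity, and it gives smoothness as well.

**Lemma 1.** *In any exponential family with $\|t\|\le R$, we have $0\preceq A''(\theta)\preceq R^2I$. Hence $\lambda I\preceq f''(\theta)\preceq LI$.*

*Proof.* Since $t$ is bounded, we may differentiate under the integral. This gives $u^\top A''(\theta)u=\operatorname{Var}_{p_\theta}[u\cdot t]\in[0,R^2\|u\|^2]$. ∎

### 4.2 Convex Convergence

The main theorem holds with or without regularization. It is Theorem 2 of [5], without the hypothesis $M\ge3K/\log(1/\delta)$.

**Theorem 2.** *For any $\lambda\ge0$ and any $K,M,v$, with probability at least $1-\delta$,*

$$
f\Big(\frac1K\sum_{k=1}^K\theta_k\Big)-f(\theta^*)\le\frac{8R^2}{KL}\left(\frac{L\|\theta_0-\theta^*\|}{4R}+\log\frac1\delta+\frac K{\sqrt M}+KC\alpha^v\right)^2 .
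$$

*Proof.* Define $V_k\ge0$ by

$$
V_k^2=\|\theta_k-\theta^*\|^2+\frac2L\sum_{j=1}^k\big(f(\theta_j)-f(\theta^*)\big).
$$

Every term is nonnegative, so $\|\theta_k-\theta^*\|\le V_k$. By Jensen's inequality, the left side of the theorem is at most $LV_K^2/(2K)$. It remains to bound $V_K$.

*Growth of the potential.* Expand $f$ about $\theta_{k-1}$, using $f''\preceq LI$ to bound $f(\theta_k)$ from above and convexity to bound $f(\theta^*)$ from below. Then apply (2) with $z=\theta_{k-1}-g_k/L$, $y=\theta_k$ and $w=\theta^*$:

$$
\begin{aligned}
f(\theta_k)-f(\theta^*)
&\le(g_k-e_k)\cdot(\theta_k-\theta^*)+\tfrac L2\|\theta_{k-1}-\theta_k\|^2\\
&\le\big(L(\theta_{k-1}-\theta_k)-e_k\big)\cdot(\theta_k-\theta^*)+\tfrac L2\|\theta_{k-1}-\theta_k\|^2\\
&=\tfrac L2\|\theta_{k-1}-\theta^*\|^2-\tfrac L2\|\theta_k-\theta^*\|^2-e_k\cdot(\theta_k-\theta^*).
\end{aligned}
$$

Thus $V_k^2-V_{k-1}^2\le\frac2L\|e_k\|V_k$. Dividing by $V_k+V_{k-1}$ gives

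$$
V_k-V_{k-1}\le\frac2L\|e_k\|, \tag{4}
$$

which also holds if that sum is zero.

*Sum of the errors.* By (1), $Y_k=\|d_k\|/(2R)$ lies in $[0,1]$. On this interval $\exp(z)\le1+2z$, by convexity and a check of the endpoints. Hence

$$
\mathbb E_k\exp(Y_k)\le1+2\,\mathbb E_kY_k\le1+\frac1{\sqrt M}\le\exp\Big(\frac1{\sqrt M}\Big).
$$

Now sum (4), and use (1) and then (3). With probability at least $1-\delta$,

$$
V_K\le V_0+\frac{4R}L\sum_{k=1}^K(Y_k+C\alpha^v)
\le\|\theta_0-\theta^*\|+\frac{4R}L\Big(\log\frac1\delta+\frac K{\sqrt M}+KC\alpha^v\Big).
$$

Squaring and multiplying by $L/(2K)$ gives the theorem. ∎

The three-line display is the usual proximal gradient inequality [2], with an error term as in [12]. Passing to the square root of an energy is a familiar step in Gronwall-type arguments for evolution equations [4]. Bounding the exponential by a chord goes back to Hoeffding [8], and Freedman [6] developed the corresponding tail bounds for dependent variables in $[0,1]$.

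The approximation scheme, Theorem 5 of [5], follows by substitution. Below, $\beta_1,\beta_2,\beta_3$ are any positive numbers with sum $1$. As in [5], work is the number $KMv$ of Markov transitions, and the formulas for it disregard rounding.

**Corollary 3.** *Let $D\ge\max\big(\|\theta_0-\theta^*\|,\frac{4R}L\log\frac1\delta\big)$, and set*

$$
K=\frac{2LD^2}{\beta_1^2\epsilon},\qquad M=\Big(\frac{4RD}{\beta_1\beta_2\epsilon}\Big)^2,\qquad v=\frac1{1-\alpha}\log\frac{4RDC}{\beta_1\beta_3\epsilon}.
$$

*Then $f(\frac1K\sum_k\theta_k)-f(\theta^*)\le\epsilon$ with probability at least $1-\delta$, and*

$$
KMv=\frac{32LR^2D^4}{\beta_1^4\beta_2^2\epsilon^3(1-\alpha)}\log\frac{4RDC}{\beta_1\beta_3\epsilon}.
$$

*Proof.* Since $\alpha^v\le\exp(-(1-\alpha)v)$, the bound in Theorem 2 is at most

$$
\frac L{2K}\Big(2D+\frac{4RK}{L\sqrt M}+\frac{4RK}LC\alpha^v\Big)^2
\le\frac{2LD^2}K\Big(1+\frac{\beta_2}{\beta_1}+\frac{\beta_3}{\beta_1}\Big)^2=\epsilon. \qquad ∎
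$$

For an integer schedule, enlarge $D$ until $K$ is an integer, and then round $M$ and $v$ up to positive integers.

### 4.3 Strongly Convex Convergence

Convergence in parameter distance calls for a Gaussian tail on the sampling error. This comes from the martingale argument of Yurinskii [14] and McDiarmid [11]. The only input it needs is Hoeffding's lemma, which is Lemma 1 again (compare [3, Lemma 2.2]).

**Lemma 4.** *Let $\sigma=R/\sqrt M$. For all $s\ge0$,*

$$
\mathbb E_k\exp(s\|d_k\|)\le\exp(s\sigma+s^2\sigma^2/2).
$$

*Proof.* If $|Y|\le c$, then $s\mapsto\log\mathbb E\exp(sY)$ is a log-partition function with statistic $Y$. By Lemma 1 and Taylor's theorem, it is at most $s\,\mathbb EY+s^2c^2/2$.

Let $W_i=\mathbb E_k[\,\|d_k\|\mid x_1,\dots,x_i]$. With $x_1,\dots,x_{i-1}$ fixed, independence of the samples gives $W_i=\phi(t(x_i))$ for a $(1/M)$-Lipschitz function $\phi$ defined on the whole space. Taking $Y=W_i-\phi(0)$ and $c=R/M$ yields

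$$
\mathbb E_k[\exp(sW_i)\mid x_1,\dots,x_{i-1}]\le\exp\Big(sW_{i-1}+\frac{s^2R^2}{2M^2}\Big).
$$

Apply this for $i=M,\dots,1$. The result follows because $W_M=\|d_k\|$ and, by (1), $W_0\le\sigma$. ∎

The optimization step is the standard contraction argument, as in [12, Proposition 3]. It produces a weighted average of the errors, to which (3) applies directly.

**Theorem 5.** *If $\lambda>0$, then with probability at least $1-\delta$,*

$$
\|\theta_K-\theta^*\|\le\Big(1-\frac\lambda L\Big)^K\|\theta_0-\theta^*\|+\frac1\lambda\left(\frac R{\sqrt M}\Big(1+\sqrt{2\log\tfrac1\delta}\Big)+2RC\alpha^v\right).
$$

*Proof.* Let $\gamma=1-\lambda/L$. By Lemma 1, the map $\theta\mapsto\theta-f'(\theta)/L$ has a symmetric Jacobian with eigenvalues in $[0,\gamma]$, so it is $\gamma$-Lipschitz. The two facts following (2) then give

$$
\|\theta_k-\theta^*\|\le\gamma\|\theta_{k-1}-\theta^*\|+\|e_k\|/L .
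$$

Put $w_k=(1-\gamma)\gamma^{K-k}$, so that $\sum_kw_k^2\le\sum_kw_k\le1$. Unrolling the recursion and using (1),

$$
\|\theta_K-\theta^*\|\le\gamma^K\|\theta_0-\theta^*\|+\frac1\lambda\Big(\sum_{k=1}^Kw_k\|d_k\|+2RC\alpha^v\Big).
$$

Fix $s>0$. By Lemma 4 and (3) with $Y_k=sw_k\|d_k\|$, with probability at least $1-\delta$,

$$
\sum_{k=1}^Kw_k\|d_k\|\le\sigma+\frac{s\sigma^2}2+\frac1s\log\frac1\delta .
$$

Choosing $s=\sqrt{2\log(1/\delta)}/\sigma$ finishes the proof. ∎

**Corollary 6.** *Let $\lambda>0$ and $D\ge\|\theta_0-\theta^*\|$ with $D>0$. If*

$$
K\ge\frac L\lambda\log\frac D{\beta_1\epsilon},\qquad
M\ge\frac{R^2}{\lambda^2\beta_2^2\epsilon^2}\Big(1+\sqrt{2\log\tfrac1\delta}\Big)^2,\qquad
v\ge\frac1{1-\alpha}\log\frac{2RC}{\lambda\beta_3\epsilon},
$$

*then $\|\theta_K-\theta^*\|\le\epsilon$ with probability at least $1-\delta$. With equality in the schedule,*

$$
KMv=\frac{LR^2}{\lambda^3\beta_2^2\epsilon^2(1-\alpha)}\Big(1+\sqrt{2\log\tfrac1\delta}\Big)^2\log\frac D{\beta_1\epsilon}\,\log\frac{2RC}{\lambda\beta_3\epsilon}.
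$$

*Proof.* The three terms in Theorem 5 are at most $\beta_1\epsilon$, $\beta_2\epsilon$ and $\beta_3\epsilon$. ∎

## 5 Discussion

The two proofs of Theorem 2 compare as follows.

| Step | In [5] | Here |
|---|---|---|
| Smoothness | Three auxiliary bounds relating parameters, partition functions, total variation and means | A variance is at most a second moment |
| Optimization | Proposition 1 of [12], which uses an inductive lemma on a nonlinear recursion | One division, giving (4) |
| Sum of errors | Mean, Efron–Stein, Bernstein, a quadratic equation and a condition on $M$ | Mean, $e^z\le1+2z$ and Markov's inequality |

The recursion lemma is unnecessary because $V_k$ controls both the accumulated suboptimality and the distance that multiplies the error. The variance of $\|d_k\|$ is unnecessary because the theorem allows twice the bound (1) on the mean of each sampling error, and this factor of two pays for the chord bound.

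Conditioning also settles a technical point. Bernstein's inequality is quoted in [5] for independent variables, but the $\|d_k\|$ are generally dependent, since $q_k$ depends on earlier samples. That route therefore needs a martingale version of the inequality. Equation (3) requires no independence between iterations.

In the regularized case the simplification is more modest. The two results that [5] imports are replaced by short direct arguments, and the union bound is removed along with its factor $\log K$. Theorem 6 of [5] is printed as

$$
\|\theta_K-\theta^*\|\le\Big(1-\frac\lambda L\Big)^K\|\theta_0-\theta^*\|+\frac L\lambda\left(\sqrt{\frac R{2M}}\Big(1+\sqrt{2\log\tfrac K\delta}\Big)+2RC\alpha^v\right). \tag{5}
$$

Theorem 5 implies (5) whenever $L\ge1$. Indeed, in that case $2R\le\sqrt L\le L^2$, so $R\le L\sqrt{R/2}$, and the bounds can be compared term by term. Likewise, the schedule in Corollary 9 of [5] then meets the requirements of Corollary 6. (The product $KMv$ displayed there omits the logarithm contributed by its own choice of $v$.)

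The condition $L\ge1$ holds as soon as $R\ge1/2$. It therefore covers Ising models and graphical models with indicator statistics.

## 6 Example

Some restriction on scale is necessary for (5), as a model with one binary variable shows. Let $x\in\{-1,1\}$ and $t(x)=Rx$ with $R=1/100$. Take $\bar t=0$, $\lambda=R^2$ and $\Theta=\mathbb R$, so that $L=5R^2$ and $\theta^*=0$. Let the chain draw an exact sample in one transition, so that $C=1$ and $\alpha=1/2$ are valid constants.

Run Algorithm 1 from $\theta_0=0$ with $K=M=v=1$. Whichever sample is drawn,

$$
|\theta_1-\theta^*|=R/L=20 .
$$

For $\delta=e^{-2}$, the right side of (5) is $5\,(3/\sqrt{200}+1/100)<2$, so (5) fails with probability one.

The discrepancy has two sources in the appendix of [5]. A factor $1/L$ is lost when the errors are summed, and the range is not squared in the quoted Hoeffding-type bound. Theorem 5 holds at every scale.

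## 7 Conclusions

Both convergence guarantees for learning in a fast-mixing set, and the resulting bounds on work, have short elementary proofs. The proofs of Theorems 2 and 5 use only $L\ge R^2+\lambda$, so they also permit a larger step than the one prescribed in [5].

The limitations of the original setting remain. The cost of the $K$ projections is not counted. Samples within an iteration must be conditionally independent, so averaging along a single chain is not covered. No claim is made that the cubic dependence in Corollary 3 is optimal. The analysis of Atchadé et al. [1] exploits cancellation between iterations and gives a quadratic dependence under its own assumptions.
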